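# Minimax Rates for Mixture of Autoregressions Models with and without Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixture of autoregressions (MoAR) models are used to cluster the time-series recorded across an image, and maximum marginal likelihood (MMaL) estimation of these models is known to be consistent. We determine how fast any estimator can converge in the worst case. The data are $n$ Gaussian autoregressions of order $p\ge1$ and fixed length $m$, with common nonrandom initial values and finite-range spatial dependence. The mixture has at most $g\ge2$ components, in a compact parameter set with nonempty interior, and the loss is the Wasserstein distance. If the set excludes a root at one and $m\ge2p+2$, the minimax rate is $n^{-1/(4g-2)}$. If its interior contains a driftless model with a root at one, the rate is $n^{-1/(4g+2)}$ for every $m\ge3p+2$. The global MMaL estimator over the parameter set attains both rates up to a logarithm. Longer series never restore the faster exponent, but for $m\ge3p+2$, sampling from $p+1$ affinely independent initial vectors does.

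**Short Title:** Minimax Rates for MoAR Models

# 1 Introduction

Many imaging experiments record one time-series per pixel, and the pixels are then grouped by their dynamics. Nguyen et al. (2016) do this in two stages. They fit a mixture of autoregressions (MoAR) model by maximum marginal likelihood (MMaL), and they smooth the resulting labels with a Markov random field. Their Theorem 2 gives a consistent root of the marginal likelihood equations, with no rate. We ask what uniform rate is possible, for this or any other estimator.

The usual benchmark comes from the theory of strongly identifiable mixtures, begun in Chen (1995). Strong identifiability means that the parameter derivatives of the component density are linearly independent. In Heinrich and Kahn (2018), the minimax rate for $g$ such components is shown to be $n^{-1/(4g-2)}$. In Wu and Yang (2020) and Doss et al. (2023), Gaussian location mixtures are treated by moment comparison, and Wei et al. (2023) treat general vector parameters.

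Less is known when the derivatives are dependent, as they are for normal components with unknown variances. In Hardt and Price (2015), the rate $n^{-1/12}$ is obtained for two univariate components. In Ho and Nguyen (2016), pointwise rates for overfitted models are expressed through the solvability of polynomial systems. With a common unknown variance, the minimax rate is $n^{-1/(4g)}$ (Wu and Yang, 2020). For sequences that are independent and identically distributed within each component, Wei and Nguyen (2022) show, under regularity conditions, that sufficient length restores first-order identifiability. One might therefore expect long autoregressions to follow the benchmark.

We show that they need not. Consider series of order $p$ and length $m\ge3p+2$, with common nonrandom initial values, and compact ranges for the intercept and variance, with zero interior to the former. If the characteristic roots are restricted to a closed disc of radius less than one, the minimax rate is $n^{-1/(4g-2)}$. On the closed unit disc it is $n^{-1/(4g+2)}$, for every $g\ge2$ and however long the series are. To our knowledge, no minimax rate was previously available for MoAR models, and the second exponent is new.

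The cause is that, at a random walk, variation in the drift can be confused with a change in the root. The underlying telescoping identity is familiar from Dickey and Fuller (1979). A related singularity of the information matrix occurs in random-effects panel autoregressions (Kruiniger, 2013; Ahn and Thomas, 2023). We prove that this identity generates every linear relation among derivatives of all orders, including at repeated unit roots. We then prove a sharp moment comparison inequality in which the second moment is missing.

Section 2 sets out the model. Sections 3 and 4 give the lower and upper bounds. Section 5 presents an example, and Section 6 concludes. The longer proofs are in the Appendices.

# 2 Mixture of Autoregressions Models

Fix $p\ge1$, $g\ge2$ and $T=m-p\ge1$. A series consists of nonrandom initial values $\boldsymbol y^0=(y_{1-p},\dots,y_0)$ and observations $\boldsymbol y=(y_1,\dots,y_T)$. A component with parameter $\theta=(\beta_0,\dots,\beta_p,\sigma^2)$ follows

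$$Y_t=\beta_0+\beta_1Y_{t-1}+\dots+\beta_pY_{t-p}+\sigma e_t,$$

where the $e_t$ are independent and standard normal. We also use the coordinates $(\alpha,\mu)$ given by

$$\alpha(z)=\sum_{j=0}^p\alpha_jz^j=\frac{1-\beta_1z-\dots-\beta_pz^p}{\sigma},\qquad \mu=\frac{\beta_0}{\sigma}.$$

For a polynomial $a$, write $(ay)_t=\sum_ja_jy_{t-j}$. The component density is

$$f(\boldsymbol y;\theta)=(2\pi)^{-T/2}\alpha_0^T\exp\Big[-\frac12\sum_{t=1}^T\big((\alpha y)_t-\mu\big)^2\Big].\tag{1}$$

## 2.1 Minimax Risk

Let $\Theta\subset\mathbb R^{p+1}\times(0,\infty)$ be compact, and let $\mathcal G$ be the set of probability measures on $\Theta$ with at most $g$ atoms. Put $f_G=\int f(\cdot;\theta)\,dG(\theta)$. For a signed measure $\Delta$ of total mass zero, let $\|\Delta\|_W$ be the supremum of $\int h\,d\Delta$ over 1-Lipschitz $h$. The Wasserstein distance is $W(G,G')=\|G-G'\|_W$.

We observe $\boldsymbol Y_1,\dots,\boldsymbol Y_n$ under the following assumption, in which $\chi$ is a fixed integer.

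**(D)** Each series has density $f_G$, and the sample can be partitioned into at most $\chi$ groups, each consisting of mutually independent series.

If sets of pixels more than $d$ apart in the maximum norm are independent, then $\chi=(d+1)^2$ suffices. The minimax risk is

$$R_n=\inf_{\hat G}\ \sup\ \mathbb E\,W(\hat G,G),$$

where the supremum is over $G\in\mathcal G$ and all joint laws satisfying (D). Unless stated otherwise, positive constants $c,C$ may depend on $g,p,m,\Theta,\boldsymbol y^0$ and $\chi$.

For $\varrho>0$, our running example is the set $\Theta_\varrho$ on which $|\beta_0|\le1$, $1\le\sigma^2\le2$, and all roots of $z^p-\beta_1z^{p-1}-\dots-\beta_p$ have modulus at most $\varrho$.

## 2.2 Driftless Unit Roots

Define

$$\mathcal U=\{\theta:\beta_0=0,\ \beta_1+\dots+\beta_p=1\}=\{\mu=0,\ \alpha(1)=0\}.$$

For $\theta\in\mathcal U$, factor $\alpha=(1-z)b$, and put $v=(1+z)b$ and $w_t=(by)_t$. Then $v_0=\alpha_0$, and $w_0$ is nonrandom. Let $\theta(\tau)$ be the curve whose $(\alpha,\mu)$ coordinates are

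$$\big(\alpha+\tfrac12\tau^2v,\ \ \tau+w_0\tau^2\big).\tag{2}$$

For a smooth function $\varphi$ of the parameter, define a function on $\mathcal U$ by

$$\mathcal D\varphi(\theta)=\frac{d^2}{d\tau^2}\varphi(\theta(\tau))\Big|_{\tau=0}=\Big(\partial_\mu^2+2w_0\partial_\mu+\sum_jv_j\partial_{\alpha_j}\Big)\varphi(\theta).\tag{3}$$

**Proposition 1.** *Let $\theta\in\mathcal U$ and $L(\lambda)=f(\boldsymbol Y;\theta(\lambda/\sqrt T))/f(\boldsymbol Y;\theta)$. Then $L(\lambda)=\sum_kL_k\lambda^k$, where*

$$L_2=0,\qquad(\mathbb E_\theta L_k^2)^{1/2}\le C_0^{k+1},$$

*and $C_0$ is an absolute constant. In particular, $\mathcal Df(\boldsymbol y;\cdot)=0$ on $\mathcal U$.*

*Proof.* Under $\theta$, we have $e_t=w_t-w_{t-1}$ and

$$(vy)_t=w_t+w_{t-1}=2w_0+e_t+2\sum_{j<t}e_j.$$

Let $\boldsymbol u=T^{-1/2}(1,\dots,1)^\top$. Let $A$ be lower triangular, with $1/(2T)$ on the diagonal and $1/T$ below it. The residual vector at $\theta(\lambda/\sqrt T)$ is $\boldsymbol e+\lambda^2A\boldsymbol e-\lambda\boldsymbol u$. Since $A+A^\top=\boldsymbol u\boldsymbol u^\top$, putting $Z=\boldsymbol u^\top\boldsymbol e$ gives

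$$L(\lambda)=\Big(1+\frac{\lambda^2}{2T}\Big)^T\exp\Big[\lambda Z-\frac{\lambda^2}2(1+Z^2)+\lambda^3\boldsymbol u^\top A\boldsymbol e-\frac{\lambda^4}2|A\boldsymbol e|^2\Big].\tag{4}$$

The coefficient of $\lambda^2$ is $\frac12+\frac12Z^2-\frac12(1+Z^2)=0$.

The nonnegative quadratic form $Q=Z^2+|A\boldsymbol e|^2$ has trace at most 2. For complex $|\lambda|\le\lambda_0\le1$, (4) gives $|L(\lambda)|\le C\exp(C\lambda_0Q)$ with $C$ absolute. Thus $\mathbb E_\theta|L(\lambda)|^2$ is bounded by an absolute constant for a small absolute $\lambda_0$. Cauchy's integral formula gives the bound on $L_k$. $\square$

# 3 Lower Bounds

## 3.1 Moment Matching

By Proposition 1, the second moment of a mixing measure along (2) has no effect on the mixture density. We use this freedom to match more of the higher moments.

**Proposition 2.** *There are distinct probability measures $U,U'$ on $\mathbb R$, each with $g$ atoms, such that $U(\{0\})>0$ and their $k$th moments agree for all $k\le2g$ other than $k=2$.*

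*Proof.* Put $x_j=1/j$ for $1\le j\le2g-2$, and $x_{2g-1}=-1/[(g-1)(2g-1)]$. Let $Q(x)=\prod_j(1-x/x_j)$. Since $\sum_j1/x_j=0$,

$$1/Q(x)=1+sx^2+O(x^3),\qquad s=\tfrac12\sum_jx_j^{-2}>0.$$

For a polynomial $h$ of degree at most $2g$, the residues of $h(x)/[x^3Q(x)]$ sum to zero. That is,

$$s\,h(0)+\sum_{j=1}^{2g-1}\frac{h(x_j)}{x_j^3Q'(x_j)}=-\frac{h''(0)}2.\tag{5}$$

The weights at the $2g-2$ positive nodes alternate in sign. The weight at the negative node is negative, and the weight at zero is positive. So the left side of (5) is a signed measure with $g$ atoms of each sign. Its total mass is zero, by taking $h=1$. Let $U$ and $U'$ be its normalized positive and negative parts. $\square$

## 3.2 Limits to Estimation

Propositions 1 and 2 lead to the following bounds, which hold even for independent series.

**Theorem 1.** *The following hold for all $n\ge1$, with $c>0$ independent of both $n$ and $m$.*

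*(a) If $\Theta$ has nonempty interior, then $R_n\ge c\,T^{-1/2}n^{-1/(4g-2)}$.*

*(b) If the interior of $\Theta$ meets $\mathcal U$, or if $\Theta=\Theta_1$, then $R_n\ge c\,T^{-1/2}n^{-1/(4g+2)}$.*

*(c) If $m=2p+1$, $\boldsymbol y^0=\boldsymbol0$, and the interior of $\Theta$ has a point with $\beta_0=0$, then $R_n\ge c\,n^{-1/(4g+2)}$.*

*Proof.* We begin with (b). Choose $\theta\in\mathcal U$ so that $\theta(\tau)\in\Theta$ for all small $|\tau|$. Any interior point will do. For $\Theta_1$, take $b$ constant and $\sigma^2=3/2$; the only nonzero characteristic root along (2) is then $(2-\tau^2)/(2+\tau^2)$.

Put $\kappa=2g+1$. For small $\varepsilon>0$, let $G,G'$ be the images of $U,U'$ under $x\mapsto\theta(\varepsilon x/\sqrt T)$. The two propositions give

$$\frac{f_G-f_{G'}}{f(\cdot;\theta)}=\sum_{k\ge\kappa}\varepsilon^kL_k\int x^k\,d(U-U').$$

As $f_G\ge U(\{0\})f(\cdot;\theta)$, we obtain $\int(f_G-f_{G'})^2/f_G\le C\varepsilon^{2\kappa}$, with $C$ depending only on $g$.

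Take $\varepsilon=c_0n^{-1/(2\kappa)}$ with $c_0$ small. The chi-squared divergence between the two $n$-fold product laws is at most $(1+C\varepsilon^{2\kappa})^n-1\le1$, so their total variation distance is at most $1/2$. Le Cam's two-point inequality gives $R_n\ge W(G,G')/4$. Along (2), the intercept has derivative $\sigma>0$ at zero. Hence $W(G,G')\ge c\varepsilon/\sqrt T$, which proves (b).

For (a), vary only $\mu$ from an interior point. Then $L(\lambda)=\exp(\lambda Z-\lambda^2/2)$, whose coefficients obey the same norm bound. Let $U,U'$ be the normalized positive and negative parts of $\sum_j(-1)^j\binom{2g-1}{j}\delta_j$. Their moments agree through order $2g-2$, so the argument applies with $\kappa=2g-1$.

For (c), let $v$ be the Taylor polynomial of degree $p$ of $(1+z)\alpha(z)/(1-z)$ at the given point. Since $\boldsymbol y^0=\boldsymbol0$, we have $(vy)_t=e_t+2\sum_{j<t}e_j$ for $t\le p+1=T$. Thus (4) holds along (2) with $w_0=0$, and the proof of (b) applies. $\square$

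# 4 Upper Bounds

## 4.1 Identifiability

A *functional at* $\theta^*$ is a finite linear combination $D$ of partial derivatives evaluated at $\theta^*$, order zero included. It *annihilates* $f$ if $Df(\boldsymbol y;\cdot)=0$ for every $\boldsymbol y$. The next result is proved in Appendix I.

**Proposition 3.** *(a) Suppose that $T\ge p+2$ and $\alpha(1)\ne0$ at $\theta^*$, or that $T\ge2p+2$ and $\theta^*\notin\mathcal U$. Then no nonzero functional at $\theta^*$ annihilates $f$.*

*(b) Suppose that $T\ge2p+2$ and $\theta^*\in\mathcal U$. Then $D$ annihilates $f$ if and only if $D\varphi=P(\mathcal D\varphi)$, where $P$ is a functional at $\theta^*$ that differentiates only along $\mathcal U$.*

Part (b) is simplest in the following coordinates. Extend $v$ and $w_0$ from the hyperplane $\alpha(1)=0$ to linear functions of $\alpha$. Near $\theta^*\in\mathcal U$, write

$$\alpha=\zeta+\tfrac12\tau^2v(\zeta),\qquad\mu=\tau+w_0(\zeta)\tau^2.\tag{6}$$

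Express $\zeta-\alpha^*$ in linear coordinates $(\nu,\eta)\in\mathbb R\times\mathbb R^p$, with $\nu=\zeta(1)$. Then $\boldsymbol x=(\tau,\nu,\eta)$ is an analytic chart, $\mathcal U=\{\tau=\nu=0\}$, and $\mathcal D=\partial_\tau^2$ on $\mathcal U$.

Call a monomial in this chart *visible* unless it has the form $\tau^2\eta^a$. At $\theta^*\notin\mathcal U$, use $\boldsymbol x=\theta-\theta^*$ and call every monomial visible. Under its hypotheses, Proposition 3 says that the Taylor series of $f$ contains only visible monomials, and that their coefficients are linearly independent functions of $\boldsymbol y$.

## 4.2 Moment Comparison

The next result shows that losing the second moment in one coordinate costs at most two powers. It is proved in Appendix II.

**Proposition 4.** *Let $\Delta$ be a signed measure on the unit ball of $\mathbb R^d$, with total mass zero, total variation at most 4, and at most $N$ atoms, where $N\ge2$. Put $m_a=\int\boldsymbol x^a\,d\Delta$. For some $c=c(N,d)>0$,*

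$$\max_{|a|\le N-1}|m_a|\ge c\,\|\Delta\|_W^{N-1},\tag{7}$$

$$\max_{|a|\le N+1,\ a_1\ne2}|m_a|\ge c\,\|\Delta\|_W^{N+1}.\tag{8}$$

Inequality (7) is a form of the known comparison of Wu and Yang (2020) and Doss et al. (2023). The new part is (8).

## 4.3 Statistical Inference

For a finite signed measure on $\mathbb R^T$, or its density, let $\|\cdot\|_*$ be the $L^2$ norm of its distribution function under the standard normal law. This norm is at most the total variation norm. We consider three cases.

- **(K1)** $m\ge2p+2$ and $\beta_1+\dots+\beta_p\ne1$ throughout $\Theta$. Set $\kappa=2g-1$.
- **(K2)** $m\ge3p+2$ and $\Theta\cap\mathcal U=\emptyset$. Set $\kappa=2g-1$.
- **(K3)** $m\ge3p+2$ and $\Theta\cap\mathcal U\ne\emptyset$. Set $\kappa=2g+1$.

Appendix III combines Propositions 3 and 4 to prove the following inequality.

**Theorem 2.** *In each of the cases (K1)–(K3), $\|f_G-f_{G'}\|_*\ge c\,W(G,G')^\kappa$ for all $G,G'\in\mathcal G$.*

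Let $\mathbb P_n$ be the empirical law of the series. Let $\tilde G_n$ minimize $\|f_G-\mathbb P_n\|_*$ over $\mathcal G$, as in the minimum distance approach of Deely and Kruse (1968). Let the MMaL estimator $\hat G_n$ maximize $\prod_sf_G(\boldsymbol Y_s)$ over $\mathcal G$. Both exist by compactness.

**Theorem 3.** *Assume (D) and one of (K1)–(K3). Uniformly in $G\in\mathcal G$ and $n\ge2$,*

$$\mathbb E\,W(\tilde G_n,G)\le Cn^{-1/(2\kappa)},\qquad\mathbb E\,W(\hat G_n,G)\le C\Big(\frac{\log n}n\Big)^{1/(2\kappa)}.$$

*Proof.* A variance calculation in each of the $\chi$ groups gives $\mathbb E\|\mathbb P_n-f_G\|_*\le\sqrt{\chi/n}$. Also $\|f_{\tilde G_n}-f_G\|_*\le2\|\mathbb P_n-f_G\|_*$. Theorem 2 and Jensen's inequality give the first bound.

The mixture density is Lipschitz in its weights and atoms, with an integrable Lipschitz constant $E(\boldsymbol y)$. A net of mesh $n^{-2}$ therefore gives at most $n^C$ functions $h$ such that each $H\in\mathcal G$ satisfies $f_H\le h\le f_H+2n^{-2}E$ for one of them.

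If $\int\sqrt{f_Hf_G}\le1-\epsilon$, then $\int\sqrt{hf_G}\le1-\epsilon+C/n$. Markov's inequality, followed by Hölder's inequality across the groups, gives

$$\mathbb P\Big[\prod_s\frac{h(\boldsymbol Y_s)}{f_G(\boldsymbol Y_s)}\ge1\Big]\le\mathbb E\prod_s\Big[\frac{h(\boldsymbol Y_s)}{f_G(\boldsymbol Y_s)}\Big]^{1/(2\chi)}\le e^{-(n\epsilon-C)/\chi}.$$

Take $\epsilon$ to be a large multiple of $\log n/n$ and sum over these $h$. With probability at least $1-1/n$, we get $\int\sqrt{f_{\hat G_n}f_G}>1-\epsilon$, and hence $\|f_{\hat G_n}-f_G\|_1\le\sqrt{8\epsilon}$. Theorem 2 and the boundedness of $W$ finish the proof. $\square$

Theorems 1 and 3 determine the rates.

**Corollary 1.** *Fix $m$, and let $\Theta$ have nonempty interior.*

*(a) Under (K1) or (K2), $R_n\asymp n^{-1/(4g-2)}$. This includes $\Theta_\varrho$ for $\varrho<1$ and $m\ge2p+2$.*

*(b) If $m\ge3p+2$, and the interior of $\Theta$ meets $\mathcal U$ or $\Theta=\Theta_1$, then $R_n\asymp n^{-1/(4g+2)}$. This includes $\Theta_\varrho$ for all $\varrho\ge1$.*

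By Theorem 1(c), the length $2p+2$ in part (a) cannot be reduced in general.

## 4.4 Distinct Initial Values

The operator (3) depends on the initial values through $w_0$. Varying them therefore reveals the missing moment, as we prove in Appendix III.

**Theorem 4.** *Let $m\ge3p+2$, and let $\Theta$ be any compact parameter set. Suppose that we observe $p+1$ samples of size $n$, whose initial vectors are affinely independent. Suppose that each sample satisfies (D), with the same $G$. The estimator that minimizes the sum of the $p+1$ distances $\|f_G-\mathbb P_n\|_*$ has risk at most $Cn^{-1/(4g-2)}$.*

# 5 Example

Take $p=1$, $g=2$ and $y_0=0$. The curve (2) through the standard random walk is

$$(1+\tau^2/2)\,Y_t=\tau+(1-\tau^2/2)\,Y_{t-1}+e_t.$$

After the nodes are multiplied by 6, Proposition 2 gives

$$U=\frac{28\,\delta_0+\delta_6}{29},\qquad U'=\frac{81\,\delta_{-2}+64\,\delta_3}{145}.$$

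Table 1: Moments of $U$ and $U'$, multiplied by 29.

| Order | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $U$ | 6 | 36 | 216 | 1296 |
| $U'$ | 6 | 180 | 216 | 1296 |

Let $\tau=\varepsilon X/\sqrt T$, with $X$ drawn from $U$ or $U'$ and $\varepsilon$ small. In the first population, about 97% of the pixels are pure random walks. The second has two stable classes, of about 56% and 44%, with intercepts of opposite sign. By the proof of Theorem 1, telling these populations apart requires at least a constant multiple of $\varepsilon^{-10}$ independent series. The constant does not depend on their length.

# 6 Conclusions

We have found the minimax rate for the model fitted in Stage 1 of Nguyen et al. (2016), under finite-range dependence and common initial values. For the parameter sets and lengths in Corollary 1, it is $n^{-1/(4g-2)}$ away from driftless unit roots and $n^{-1/(4g+2)}$ when they are allowed. No estimator improves on the worst-case rate of the global MMaL estimator over $\Theta$ by more than a power of $\log n$.

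Three questions remain open. Our upper bounds are for fixed $m$, so they do not show that the factor $T^{-1/2}$ in Theorem 1 is sharp. With unit roots and $m<3p+2$, we have only lower bounds. We also do not know whether the MMaL estimator needs the logarithm.

# Appendices

## I. Proof of Proposition 3

For $\boldsymbol y\in\mathbb R^k$, extended by zeros on both sides, define

$$\ell=\sum_{t=1}^k(\alpha y)_t,\qquad q=\sum_{t=1}^k(\alpha y)_t^2,\qquad\xi_j=\sum_{t=1}^ky_{t-j}(\alpha y)_t\quad(0\le j\le p).$$

Put $F_k(\boldsymbol y;\theta)=\exp(\mu\ell-q/2)$ and $\omega=\alpha_0e^{-\mu^2/2}$. Then

$$f(\boldsymbol y;\theta)=h(\theta)F_m(\boldsymbol y^0,\boldsymbol y;\theta),\qquad h(\theta)=\frac{(2\pi)^{-T/2}\omega^T}{F_p(\boldsymbol y^0;\theta)}.\tag{9}$$

We always have $q=\sum_j\alpha_j\xi_j$. On $\mathcal U$, telescoping gives

$$\ell^2=\sum_jv_j\xi_j.\tag{10}$$

Thus $\mathcal D_0F_k=0$, where $\mathcal D_0$ denotes (3) with $w_0=0$.

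**Lemma 1.** *Fix $\alpha$, and let $k=T\ge p+1$. The polynomials $\xi_0,\dots,\xi_p$ are algebraically independent, and so are $\xi_1,\dots,\xi_p,\ell$. If $T\ge p+2$ and $\alpha(1)\ne0$, then so are $\xi_0,\dots,\xi_p,\ell$.*

*Proof.* It suffices to find a point where the gradients are linearly independent. Use the variables $e_t=(\alpha y)_t$ and the point $\boldsymbol e=(1,0,\dots,0)$. The gradient of $\ell$ is $(1,\dots,1)$.

For a polynomial $a$ of degree at most $p$, write $a(z)/\alpha(z)=\sum_jV_jz^j$. The gradient of $\sum_ja_j\xi_j$ is $(2V_0,V_1,\dots,V_{T-1})$, which vanishes only if $a=0$. It equals $(1,\dots,1)$ only if

$$2(1-z)a(z)\equiv(1+z)\alpha(z)\pmod{z^T}.$$

This forces $a_0\ne0$. If $T\ge p+2$, it is an equality of polynomials, and it forces $\alpha(1)=0$. $\square$

Give $\partial_\mu$ weight one and each $\partial_{\alpha_j}$ weight two. By (1), $f^{-1}\partial_\mu^k\partial_\alpha^af$ is a polynomial in $\boldsymbol y$ with leading homogeneous part $\ell^k\prod_j(-\xi_j)^{a_j}$. Its degree is the weight of the derivative. Applying Lemma 1 to the terms of greatest weight in a functional proves the first case of (a).

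From now on $T\ge2p+2$. Let $\mathcal K$ be the space of functionals at $\theta^*$ that annihilate $F_T$. Functions act on functionals by $(\psi D)\varphi=D(\psi\varphi)$. If $x$ is a coordinate vanishing at $\theta^*$, multiplication by $x$ replaces $\partial_x^j$ with $j\partial_x^{j-1}$.

**Lemma 2.** *A functional $D$ annihilates $f$ if and only if $hD\in\mathcal K$. The space $\mathcal K$ is closed under multiplication by $\mu\alpha(1)$ and by $1/\omega$.*

*Proof.* For a series of length $k\ge p$, let $\boldsymbol s$ consist of $S=\sum_ty_t$, the sums $r_j=\sum_ty_ty_{t+j}$ for $0\le j\le p$, and the last $p$ values. We have

$$\ell=\alpha(1)S-\sum_{i=1}^p(\alpha y)_{k+i},\qquad q=\sum_{i,j}\alpha_i\alpha_jr_{|i-j|}-\sum_{i=1}^p(\alpha y)_{k+i}^2.$$

Hence $F_k=\Phi(\boldsymbol s;\theta)$, for a function $\Phi$ that does not depend on $k$.

For $k=T$, the entries of $\boldsymbol s$ are algebraically independent. Indeed, at $\boldsymbol y=(1,0,\dots,0)$, the differential $dr_j$ is a nonzero multiple of $dy_{j+1}$, the last $p$ indices exceed $p+2$, and only $dS$ involves $dy_{p+2}$. The statistics of $(\boldsymbol y^0,\boldsymbol y)$ have the same leading homogeneous parts in $\boldsymbol y$, so they too are algebraically independent.

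Now $D\Phi(\boldsymbol s;\cdot)/\Phi(\boldsymbol s;\theta^*)$ is a polynomial in $\boldsymbol s$. Thus $\mathcal K$ is exactly the annihilator of $\Phi$, and (9) gives the first claim. Differentiating $D\Phi=0$ in $S$ gives closure under $\mu\alpha(1)$. Finally, each $D\in\mathcal K$ also annihilates $F_{T+1}$, and

$$\int F_{T+1}\,dy_{T+1}=\sqrt{2\pi}\,\omega^{-1}F_T.$$

Differentiation under the integral gives closure under $1/\omega$. $\square$

In any chart having $1/\omega$ as a coordinate, Lemma 2 permits the following *reduction*. From a nonzero $D\in\mathcal K$, repeated multiplication by $1/\omega-1/\omega^*$ extracts the coefficient of its highest derivative in that coordinate. The result is a nonzero element of $\mathcal K$ that differentiates only along $\{\omega=\omega^*\}$.

Suppose that $\mu^*\ne0$. Then $(\alpha,1/\omega)$ is a chart. In this chart, $F_T^{-1}\partial_\alpha^aF_T$ has leading part $\prod_j(-\xi_j)^{a_j}$. The reduction and Lemma 1 give $\mathcal K=\{0\}$. With Lemma 2, this completes (a).

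For (b), let $\theta^*\in\mathcal U$, and use the chart $(\mu,\beta_1,\dots,\beta_p,1/\omega)$. In this chart,

$$\alpha(z)=\omega e^{\mu^2/2}\Big(1-\sum_{j=1}^p\beta_jz^j\Big).$$

**Lemma 3.** *If $D\in\mathcal K$ has no term with exactly two $\mu$-derivatives, then $D=0$.*

*Proof.* The reduction preserves the hypothesis, so we may fix $\omega=\omega^*$. Evaluate $\ell,q,\xi_j$ at $\alpha^*$. Give $\mu$ weight one and $\delta_j=\beta_j-\beta_j^*$ weight two. Then

$$\log\frac{F_T(\boldsymbol y;\theta)}{F_T(\boldsymbol y;\theta^*)}=\mu\ell-\frac{\mu^2q}2+\alpha_0^*\sum_{j=1}^p\delta_j\xi_j+\cdots,$$

where every omitted term has weight greater than its degree in $\boldsymbol y$. Define $H_k$ by $\exp(\mu\ell-\mu^2q/2)=\sum_kH_k(\ell,q)\mu^k/k!$. At $\theta^*$, the polynomial $F_T^{-1}\partial_\mu^k\partial_\beta^aF_T$ has degree at most $k+2|a|$, and its part of that degree is

$$H_k(\ell,q)\prod_{j=1}^p(\alpha_0^*\xi_j)^{a_j}.\tag{11}$$

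It suffices to show that the polynomials (11) with $k\ne2$ are linearly independent.

By (10) and $v_0=\alpha_0$, the difference $q-\ell^2$ is a linear combination of $\xi_1,\dots,\xi_p$. By Lemma 1, we may regard $H_k(\ell,q)$ as a polynomial in $\ell$ over $\mathbb R[\xi_1,\dots,\xi_p]$. Its degree is at most $k$, and the coefficient of $\ell^k$ is

$$H_k(1,1)=\sum_{0\le j\le k/2}(-1)^j\frac{k(k-1)\cdots(k-2j+1)}{2^jj!}.$$

This equals 1 for $k=0,1$. For $k\ge3$, choose an odd prime dividing $k(k-1)$. Each summand is an integer. For $j\ge1$, the product $(k-2)\cdots(k-2j+1)$, which is empty when $j=1$, is divisible by $j!$. So the prime divides every summand with $j\ge1$, and $H_k(1,1)$ is congruent to 1.

Thus $H_k$ has degree exactly $k$ in $\ell$ whenever $k\ne2$. Linear independence follows. $\square$

The function $F_T$ is unchanged by $(\boldsymbol y,\mu)\mapsto(-\boldsymbol y,-\mu)$. Hence the parts of $D\in\mathcal K$ with even and odd numbers of $\mu$-derivatives each lie in $\mathcal K$. By Lemma 3, the odd part is zero. Then $\mu\alpha(1)D$ is an odd element of $\mathcal K$, so it also vanishes.

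Make a linear change of the $\beta_j$ so that $\gamma=1-\sum_{j\ge1}\beta_j$ is a coordinate. As $\alpha(1)=\alpha_0\gamma$, we have $\mu\gamma D=0$. No term of $D$ therefore contains both $\partial_\mu$ and $\partial_\gamma$. In particular, the terms with exactly two $\mu$-derivatives form $P\partial_\mu^2$, where $P$ differentiates only along $\mathcal U$.

In this chart, $\mathcal D_0$ is $\partial_\mu^2$ plus first-order terms. So Lemma 3 applies to $D-P\mathcal D_0$, and gives $D=P\mathcal D_0$.

It remains to restore the initial values. On $\mathcal U$, we have $\partial_\mu\omega=\mathcal D_0\omega=0$, $\mathcal D_0F_p=0$, and $\partial_\mu F_p(\boldsymbol y^0;\cdot)=w_0F_p(\boldsymbol y^0;\cdot)$. The product rule gives

$$\mathcal D_0(\varphi/h)=h^{-1}\mathcal D\varphi.$$

By Lemma 2, the functionals that annihilate $f$ are thus $\varphi\mapsto P(h^{-1}\mathcal D\varphi)$. Absorbing $h^{-1}$ into $P$ proves (b). $\square$

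## II. Proof of Proposition 4

We separate scales along a tree, an idea taken from Heinrich and Kahn (2018). The missing moment is handled by the following lemma.

**Lemma 4.** *If $\Pi$ is a nonzero real polynomial with only real roots, then there is a polynomial $Q$ of degree at most two, with coefficients bounded by an absolute constant, such that $Q(1)=1$ and $(\Pi Q)''(0)=0$.*

*Proof.* The coefficient vector of $Q$ must have inner product 1 with $(1,1,1)$, and be orthogonal to $\boldsymbol b=(\Pi''(0),2\Pi'(0),2\Pi(0))$. If $\boldsymbol b=\boldsymbol0$, take $Q=1$.

Real roots give Laguerre's inequality $(\Pi')^2\ge\Pi\Pi''$, since $(\Pi'/\Pi)'\le0$. So $\boldsymbol b$ lies in the closed cone $\{b_2^2\ge2b_1b_3\}$, which does not contain $\pm(1,1,1)$. The projection of $(1,1,1)$ onto $\boldsymbol b^\perp$ therefore has length bounded below. Divide this projection by its squared length. $\square$

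Suppose that (7) or (8) fails, and let $\kappa$ be its exponent. Take a sequence of nonzero measures $\Delta$ along which the left side is $o(\|\Delta\|_W^\kappa)$. We suppress the sequence index and pass to subsequences freely.

*Choice of scale.* Join the atoms $\boldsymbol x_j$ by a Euclidean minimum spanning tree, whose labelled shape we may take to be fixed. For an edge $e=(i,j)$, let $l_e$ be its length, and let $\phi_e$ be the $\Delta$-mass on the side containing $i$. For every function $h$,

$$\int h\,d\Delta=\sum_{e=(i,j)}\phi_e\,[h(\boldsymbol x_i)-h(\boldsymbol x_j)].\tag{12}$$

Thus $M=\max_e|\phi_e|l_e\ge\|\Delta\|_W/N$. Call $e$ *heavy* if $|\phi_e|l_e/M$ has a positive limit. Let $e^*$ be a shortest heavy edge, with length $\rho$ and an endpoint $\boldsymbol o$. Since $|\phi_{e^*}|\le4$, we have $\rho\ge cM$.

We may assume that every coordinate of $(\boldsymbol x_j-\boldsymbol o)/\rho$ converges in $[-\infty,\infty]$. Call atom $j$ *near* if its limit $\boldsymbol z_j$ is finite, and *far* otherwise. Define

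$$\Lambda=\sum_e\Big(\lim\frac{\rho\phi_e}M\Big)(\delta_{\boldsymbol z_i}-\delta_{\boldsymbol z_j}),$$

where the sum is over edges with two near ends and $\boldsymbol z_i\ne\boldsymbol z_j$. The limits are finite because $|\phi_e|\le M/l_e$. By minimality of the tree, the two sides of $e^*$ are at least $\rho$ apart, so their limit points are disjoint. The $\Lambda$-mass of one side is $\lim\rho\phi_{e^*}/M\ne0$. Hence $\Lambda\ne0$.

*Test polynomials.* Consider polynomials $h$ of degree at most $\kappa$ that vanish at every far atom, and for which $h(\boldsymbol o+\rho\boldsymbol z)$ converges coefficientwise to a polynomial $h_\infty(\boldsymbol z)$. Then

$$\frac\rho M\int h\,d\Delta\to\int h_\infty\,d\Lambda.\tag{13}$$

To see this, consider the edges in (12) that are omitted from $\Lambda$.

- An edge with two far ends contributes zero.
- An edge with one far end contributes $O(\rho/l_e)=o(1)$.
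- An edge with two near ends and $\boldsymbol z_i=\boldsymbol z_j$ is eventually shorter than $e^*$, so it is not heavy. It contributes $O(|\phi_e|l_e/M)=o(1)$.

The coefficients of $h$ in the variable $\boldsymbol x$ are $O(\rho^{-\kappa})$. If the limit in (13) is nonzero, then some monomial of $h$ has

$$|m_a|\ge cM\rho^{\kappa-1}\ge c\,\|\Delta\|_W^\kappa.$$

For a contradiction, it remains to construct such an $h$ from the permitted monomials.

*Construction for (7).* Choose a near atom $k$ with $\Lambda(\{\boldsymbol z_k\})\ne0$. For each far atom $j$, choose a coordinate $i$ in which its limit is infinite. For each near atom $j$ with $\boldsymbol z_j\ne\boldsymbol z_k$ and $\Lambda(\{\boldsymbol z_j\})\ne0$, choose a coordinate $i$ in which $\boldsymbol z_j$ and $\boldsymbol z_k$ differ. Let $h$ be the product of the corresponding factors

$$\frac{x_i-x_{j,i}}{x_{k,i}-x_{j,i}}.$$

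There are at most $N-1$ factors, and each converges after rescaling. The limit $h_\infty$ equals one at $\boldsymbol z_k$ and zero at the other atoms of $\Lambda$. This proves (7).

*Construction for (8).* The preceding polynomial has the form $\Pi(x_1)B(x_2,\dots,x_d)$, where $\Pi$ has only real roots. We multiply it by a quadratic in $x_1$ that removes the coefficient of $x_1^2$.

Suppose first that $k$ can be chosen with $|x_{k,1}|\ge c\rho$. Apply Lemma 4 to $u\mapsto\Pi(ux_{k,1})$, and multiply by $Q(x_1/x_{k,1})$. This factor equals one at $\boldsymbol x_k$ and has bounded coefficients after rescaling.

Otherwise, $x_{k,1}=o(\rho)$ for every possible choice of $k$. All atoms of $\Lambda$ then share their first coordinate, and $o_1=O(\rho)$. Every factor of $\Pi$ comes from a far atom, so $\Pi(0)\to1$ and $\rho^2\Pi''(0)\to0$. Multiply by $1-\Pi''(0)x_1^2/[2\Pi(0)]$, which tends to one after rescaling.

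In both cases the degree is at most $N+1$, no monomial has $a_1=2$, and the limit in (13) is $\Lambda(\{\boldsymbol z_k\})\ne0$. This proves (8). $\square$

## III. Proofs of Theorems 2 and 4

Consider a sequence of pairs $G,G'\in\mathcal G$ whose atoms converge, with distinct limits $\theta^1,\dots,\theta^l$. Write $G-G'=\sum_i\Delta_i$, where the atoms of $\Delta_i$ tend to $\theta^i$. Put $\epsilon=\|f_G-f_{G'}\|_*$, and use the chart of Section 4.1 at each $\theta^i$.

**Lemma 5.** *Assume one of (K1)–(K3). If $\varphi$ is analytic near $\theta^i$ and its Taylor series has only visible monomials, then $\int\varphi\,d\Delta_i=O(\epsilon)$ along the sequence.*

*Proof.* In each chart, $f$ extends holomorphically to a complex polydisc, with a common integrable bound in $\boldsymbol y$. Its Taylor coefficients therefore satisfy $\|f_{i,a}\|_1\le CR^{|a|}$ for some $R$. Enlarge $R$ so that the coefficients of $\varphi$ obey the same bound. Put

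$$m_{i,a}=\int\boldsymbol x^a\,d\Delta_i,\qquad S=\sum_i\ \sum_{a\text{ visible}}R^{|a|}|m_{i,a}|.$$

Let $r\to0$ bound all the local coordinates of the atoms. Then $S$ is eventually finite.

Call $a$ *short* if all its entries are at most $2g+2$. Let $a$ be visible with some $a_j\ge2g+3$, and let $\boldsymbol1_j$ be the $j$th unit vector. A monic polynomial in $x_j$ of degree $2g$, with roots in $[-r,r]$, vanishes on the support of $\Delta_i$. Multiplying it by $\boldsymbol x^{a-2g\boldsymbol1_j}$ and integrating gives

$$|m_{i,a}|\le\sum_{k=1}^{2g}\binom{2g}kr^k\,|m_{i,a-k\boldsymbol1_j}|.$$

Each index on the right is visible, since its $j$th entry is still at least 3. Summing shows that the indices that are not short contribute at most

$$(p+2)\big[(1+Rr)^{2g}-1\big]S=o(S)$$

to $S$. Consequently,

$$f_G-f_{G'}=\sum_i\ \sum_{a\text{ short, visible}}m_{i,a}f_{i,a}+o(S)\quad\text{in }L^1.\tag{14}$$

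The finitely many functions $f_{i,a}$ in (14) are linearly independent. For a single $i$, this is Proposition 3. Distinct parameters give distinct Gaussian laws, because $T\ge p+1$: the triangular factorization of the precision matrix determines $\alpha$, and the mean then determines $\mu$. Nonzero polynomial multiples of distinct Gaussian densities cannot sum to zero, since one of them dominates along a generic ray.

By equivalence of norms in finite dimensions, (14) gives $\epsilon\ge cS$ eventually. Finally, $|\int\varphi\,d\Delta_i|\le CS$. $\square$

*Proof of Theorem 2.* If the theorem fails, there is a sequence with $\epsilon/W(G,G')^\kappa\to0$. By compactness, we may assume that its atoms converge. By Lemma 5, the total mass of each $\Delta_i$, and each of its visible moments, is $O(\epsilon)$.

Subtract the total mass of $\Delta_i$ from one of its atoms, to obtain $\Delta_i'$. This measure has mass zero, total variation at most 4, and at most $2g$ atoms. Its visible moments are still $O(\epsilon)$.

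Apply (7) with $N=2g$ when $\theta^i\notin\mathcal U$, and (8) with $x_1=\tau$ when $\theta^i\in\mathcal U$. The charts are locally bi-Lipschitz, so $\|\Delta_i'\|_W=O(\epsilon^{1/\kappa})$ in the original coordinates. Therefore

$$W(G,G')\le\sum_i\|\Delta_i'\|_W+O(\epsilon)=O(\epsilon^{1/\kappa}),$$

which is a contradiction. $\square$

*Proof of Theorem 4.* Let $\epsilon$ now be the sum of $\|f_G-f_{G'}\|_*$ over the $p+1$ initial vectors. We claim that the conclusion of Lemma 5 holds for every analytic $\varphi$.

Only $\theta^i\in\mathcal U$ needs attention. There $b\ne0$, so affine independence gives two initial vectors whose values $w_0,w_0'$ differ near $\theta^i$. Let $\mathcal D,\mathcal D'$ be their operators (3), and let $(\tau,\nu,\eta)$ be the chart for the first. Define

$$\varphi_1=\tau\psi(\eta),\qquad\psi=\frac{\mathcal D'\varphi}{2(w_0'-w_0)}\quad\text{on }\mathcal U.$$

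Then $\mathcal D\varphi_1=0$. Since $\mathcal D'-\mathcal D=2(w_0'-w_0)\partial_\mu$, we also have $\mathcal D'(\varphi-\varphi_1)=0$. So $\varphi_1$ has only visible monomials in the first chart, and $\varphi-\varphi_1$ has only visible monomials in the second. Two applications of Lemma 5 prove the claim.

We may now use (7) at every limit point in the proof of Theorem 2, which gives $\epsilon\ge c\,W(G,G')^{2g-1}$. The first paragraph of the proof of Theorem 3, summed over the samples, gives the risk bound. $\square$
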